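# The Price of Large Lagrange Multipliers in Distributed Online Optimization with Time-Varying Coupled Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou, Wang and Li (2025) study distributed online dispatch without assuming bounded Lagrange multipliers or smooth constraints. We determine what dropping these assumptions costs. We consider deterministic algorithms that observe only values and gradients at their own decisions. For a fixed network and dimension, our rates are tight up to logarithmic factors in the horizon $T$. Suppose that the optimal multipliers are at most $\Lambda$, the constraint gradients are $\nu$-Hölder, and a bound $P\in[1,T]$ on the path length of the optimal solutions is known. Then the minimax dynamic regret is $\min\{\sqrt{TP},\Lambda^{1/(2+2\nu)}P\}$ for convex costs and $\min\{T^{1/3}P^{2/3},\Lambda^{1/(2+3\nu)}P\}$ for strongly convex costs. The lower bounds need only two scalar agents and one nonlinear constraint, and they hold however large the constraint violation is. One distributed algorithm, for which we claim no computational efficiency, attains all these rates with violation nearly linear in $P$. If instead only $\Lambda$ and $\nu$ are known and the violation must stay nearly linear in the path length, the optimal regret per unit of path length rises to $\min\{T,\Lambda^{1/(1+\nu)}\}$.

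## 1 Introduction

In economic dispatch, the Lagrange multiplier of the balance constraint is the marginal price of power. It becomes large when the system is barely able to meet its load. As a motivating example, consider $N$ generators that face at each time $t$ the problem

$$
\min_{x_i\in\Omega_i}\ \sum_{i=1}^N \big(a_{i,t}x_i^2+b_{i,t}x_i+c_{i,t}\big)\quad\text{s.t.}\quad \sum_{i=1}^N\big(l_{i,t}x_i^2+q_{i,t}x_i+e_{i,t}\big)\le 0. \tag{1.1}
$$

The coefficients $l_{i,t}\ge0$ can model losses. Zhou, Wang and Li (2025) use this form in their synthetic experiment.

For general convex problems, they propose a primal–dual method that uses values and gradients at the current decisions. Let $P_T$ be the path length of the optimal solutions. With step size and regularization both equal to $t^{-1/4}$, they state the bounds

$$
Reg_T^D=O\big(T^{3/4}+T^{1/4}P_T\big),\qquad Vio_T=O\big(T^{7/8}+\sqrt{TP_T}\big). \tag{1.2}
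$$

They stress that they need no multiplier bound, no smoothness and no prior knowledge.

One might expect the size of the multipliers to matter only for primal–dual methods. If the functions were revealed completely, repeating the latest known optimum would give regret and violation $O(1+P_T)$, whatever the multipliers. We show that under first-order feedback their size limits every deterministic algorithm, and we find the exact exponents.

### 1.1 Related works

Yi et al. (2020) obtain dynamic regret $O(T^{\max\{\alpha,1-\alpha\}}+T^\alpha P_T)$, $\alpha\in(0,1)$, for time-varying coupled constraints. In the centralized setting with a known bound $P\ge1$ on the path length, Cao and Liu (2019) obtain regret $O(\sqrt{TP})$ and violation $O(T^{3/4}P^{1/4})$. Lekeufack and Jordan (2024), building on Sinha and Vaze (2024), obtain $\tilde O(\sqrt{TP})$ for both. Liu et al. (2021) and Supantha and Sinha (2025) reach regret $O(\sqrt{T(1+P_T)})$ without knowing the path length, using the whole constraint function. The gradient-only algorithm of the latter paper has weaker bounds.

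On a fixed feasible set, regret $O(1+P_T)$ is possible with full information (Yang et al., 2016). It is also possible with gradients of smooth, strongly convex costs (Mokhtari et al., 2016). The rates $\sqrt{TP}$ (Zhang et al., 2018) and $T^{1/3}P^{2/3}$ (Baby and Wang, 2022) are optimal against arbitrary comparators. Those lower bounds do not apply directly here, because their comparators are not the optimal solutions of the individual steps. Aggarwal (2026) proves lower bounds caused by noise in the constraint values, whereas our observations are exact. We know of no earlier result giving the optimal dependence of the dynamic regret on the multipliers.

We quote (1.2) as stated and do not rely on it. Its proof bounds $\sum_{t\le T} t^{2\kappa_2-\kappa_1}$ by $O(T^{1-2\kappa_2+\kappa_1})$, in the notation of that paper, although the sum has order $T^{1+2\kappa_2-\kappa_1}$.

### 1.2 Our contributions

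Unless stated otherwise, the results concern deterministic first-order algorithms. Tightness is up to logarithmic factors, for a fixed network, dimension and number of constraints.

- We prove lower bounds on the dynamic regret in terms of the multiplier bound $\Lambda$ and the smoothness of the constraints (Theorem 4.1). They extend to randomized algorithms if one agent has dimension of order $\log T$.
- We match these bounds with one algorithm that is given a bound $P$ on the path length. It is not told $\Lambda$, the smoothness or the strong convexity, and its violation is $\tilde O(P)$ (Theorem 4.3).
- We find the cost of not knowing the path length (Theorems 4.2 and 4.4). As a consequence, while the regret bound in (1.2) is kept up to logarithms, the exponent $7/8$ can be lowered to $3/4$ and no further.

For long horizons, the optimal regret per unit of path length is as follows.

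| | Bounded constraint gradients | Lipschitz constraint gradients |
|---|---|---|
| Path bound known, convex costs | $\Lambda^{1/2}$ | $\Lambda^{1/4}$ |
| Path bound known, strongly convex costs | $\Lambda^{1/2}$ | $\Lambda^{1/5}$ |
| Path bound unknown, violation $\tilde O(1+P_T)$, either kind of cost | $\Lambda$ | $\Lambda^{1/2}$ |

### 1.3 Brief discussion

The lower bounds come from the coupling. When the multiplier is $\Lambda$, changing the minimum of agent 2's constraint function by $1/\Lambda$ can move agent 1's optimal decision by a constant. The change can be confined to a tiny neighborhood of agent 2's minimizer. Moving that neighborhood away from agent 2's decision costs little path length. Agent 1's optimal decision can therefore stay hidden for a long time.

**Example 1.1.** Consider (1.1) with bounded, uniformly strongly convex costs, bounded constraint data and a known path bound $P$. The minimax regret is $\tilde\Theta(\Lambda^{1/5}P)$ until $\Lambda$ reaches $(T/P)^{5/3}$. Beyond that point it is $\tilde\Theta(T^{1/3}P^{2/3})$.

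**Example 1.2.** An affine balance constraint is determined by one value and one gradient, so nothing can be hidden. In this case our algorithm has regret $\tilde O(P)$ for every $\Lambda$ (Remark 4.2).

### 1.4 Organization and notation

Section 2 states the problem, Section 3 describes the algorithm, Section 4 proves the bounds, and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean norm and $[g]_k$ for the $k$-th component of $g$. We set $[s]_+=\max\{s,0\}$ and $[s]_-=\max\{-s,0\}$. A tilde hides powers of $\log T$, and $T\ge2$ throughout.

## 2 Preliminaries and problem formulation

### 2.1 Graph theory

At step $t$, the $N$ agents decide, observe, and then communicate over a directed graph $G(t)$.

**Assumption 2.1.** For some integer $B\ge1$ and every $k\ge0$, the union of $G(kB+1),\dots,G(kB+B)$ is strongly connected.

Put $\tau=NB$. Any $\tau$ consecutive steps contain $N-1$ such windows. If agents forward what they receive, each window carries a message to a new agent until all have it. Hence everyone knows the observations of step $t$ before step $t+\tau$.

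### 2.2 Problem formulation

Let $\Omega=\Omega_1\times\dots\times\Omega_N\subset\mathbb R^d$, with $\Omega_i\subset\mathbb R^{d_i}$. The problem at time $t$ is

$$
\min_{x\in\Omega}\ f_t(x)=\sum_{i=1}^N f_{i,t}(x_i)\quad\text{s.t.}\quad g_t(x)=\sum_{i=1}^N g_{i,t}(x_i)\le\mathbf 0_n. \tag{2.1}
$$

**Assumption 2.2.** Each $\Omega_i$ is compact and convex, and $\|x\|\le1$ on $\Omega$. All local functions are convex and differentiable. On $\Omega$ we have $\|\nabla f_t\|\le1$ and $\|\nabla[g_t]_k\|\le1$. Each problem (2.1) is feasible.

Other bounds reduce to these by rescaling. Fix optimal solutions $x_t^*$; in our lower bounds they are unique. As in Zhou, Wang and Li (2025), set

$$
Reg_T^D=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\quad
Vio_T=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+\Big\|,\quad
P_T=\sum_{t=2}^T\sum_{i=1}^N\|x_{i,t}^*-x_{i,t-1}^*\|.
$$

**Definition 2.1.** Let $\Lambda\in[256,\infty]$, $\nu\in[0,1]$ and $\mu\in[0,\frac12]$. The class $\mathcal C(\Lambda,\nu,\mu)$ consists of the instances that satisfy Assumption 2.2 and, for every $t$, the following conditions.

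1. If $\Lambda<\infty$, there is $\lambda_t\ge\mathbf 0_n$ with $\|\lambda_t\|_1\le\Lambda$ and $f_t(x)+\lambda_t^\top g_t(x)\ge f_t(x_t^*)$ on $\Omega$.
2. $\|\nabla[g_t]_k(x)-\nabla[g_t]_k(y)\|\le2\|x-y\|^\nu$ for all $k$ and all $x\ne y$ in $\Omega$.
3. $f_t$ is $\mu$-strongly convex.

Thus $\mathcal C(\infty,0,0)$ imposes nothing beyond Assumption 2.2.

**Definition 2.2.** An algorithm is *first-order* if $x_t\in\Omega$ depends on the instance only through the values and gradients of $f_{i,s}$ and $g_{i,s}$ at $x_{i,s}$, for all $i$ and all $s<t$.

This allows centralized algorithms, and it includes the method of Zhou, Wang and Li for all step sizes. For $P\in[1,T]$, define

$$
\kappa=\Lambda^{\frac1{1+\nu}},\qquad
\mathcal R=\begin{cases}\min\big\{\sqrt{TP},\ \Lambda^{\frac1{2+2\nu}}P\big\},&\mu=0,\\[2pt]
\min\big\{T^{1/3}P^{2/3},\ \Lambda^{\frac1{2+3\nu}}P\big\},&\mu>0.\end{cases}
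$$

## 3 Algorithm design

The feedback at step $t$ determines the set

$$
\hat\Omega_t=\{y\in\Omega:\ g_t(x_t)+\nabla g_t(x_t)(y-x_t)\le\mathbf 0_n\},
$$

which contains $x_t^*$ by convexity. Let $y_t$ be the projection of $x_t$ onto $\hat\Omega_t$. Put $\rho_t=\|x_t-y_t\|$ and $\xi_t=(x_t-y_t)/\rho_t$, with $\xi_t=0$ if $\rho_t=0$. For a learning rate $\eta$ and a penalty $\beta$, define

$$
\begin{aligned}
a_t(y)&=\langle\nabla f_t(x_t),x_t-y\rangle,\qquad b_t(y)=\langle\xi_t,x_t-y\rangle,\\
\varphi_t^\eta(y)&=\eta\big(a_t(y)-12\eta|a_t(y)|\big)+\eta\beta\big(b_t(y)-\tfrac12|b_t(y)|\big).
\end{aligned} \tag{3.1}
$$

The algorithm ensures that no slowly moving sequence accumulates a large total of $\varphi_t^\eta$. Set

$$
R=2\ln(4^dT),\qquad J=1+\lceil\log_2T\rceil,\qquad \Gamma=\tau JR.
$$

Let $p(z)$ be the probability density on $\mathbb R^d$ proportional to $e^{-2\|z\|}$. For continuous $U:\Omega\to\mathbb R$, define

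$$
U^\sharp(z)=\max_{y\in\Omega}\{U(y)+\langle z,y\rangle\},\qquad
(\mathcal LU)(y)=\max_{y'\in\Omega}\{U(y')-R\|y-y'\|\},
$$

$$
\Phi(U)=\int e^{U^\sharp(z)}p(z)\,dz,\qquad
M(U)=\int\nabla U^\sharp(z)\,e^{U^\sharp(z)}p(z)\,dz.
$$

The function $U^\sharp$ is convex and 1-Lipschitz, and its gradient lies in $\Omega$ wherever it exists. So both integrals converge, and $M(U)/\Phi(U)\in\Omega$. Moreover, $\Phi$ is convex in $U$.

**Algorithm 1.** Input: a penalty $\beta_0\ge1$ and a threshold $\bar V\in(0,\infty]$. Set $\beta=\beta_0$.

1. Start a phase. Let $\Xi=\{2^{-j}/(24\beta):0\le j<J\}$, and set $U^\eta=0$ for $\eta\in\Xi$.
2. At the current step $t$, play
$$x_t=\frac{\sum_{\eta\in\Xi}\eta\,M(U^\eta)}{\sum_{\eta\in\Xi}\eta\,\Phi(U^\eta)}.$$
3. When the feedback is available, replace each $U^\eta$ by $\mathcal L(U^\eta+\varphi_t^\eta)$.
4. If the sum of $\rho_t$ over the phase is at least $\bar V$, double $\beta$ and go to line 1. Otherwise go to line 2.

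On the network, agents forward all observations. Each agent runs $\tau$ copies of this procedure, one for each residue class of $t$ modulo $\tau$, and plays its own block of $x_t$. By Section 2.1, each copy receives its feedback in time, and all agents compute the same $x_t$. From now on, Algorithm 1 means this distributed version.

**Remark 3.1.** Several ingredients are borrowed. Averaging perturbed optimizers of a work function follows the functional Steiner point of Sellke (2020). Perturbations that are stable under shifts appear in Kalai and Vempala (2005). The weighting of learning rates comes from van Erven and Koolen (2016), the exponentially growing penalty from Sinha and Vaze (2024), and the interleaving from Weinberger and Ordentlich (2002). Hutchinson and Alizadeh (2025) project onto linearized constraints, and Supantha and Sinha (2025) use distance penalties. The absolute values in (3.1) are what produce the sharp exponents.

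**Remark 3.2.** The purpose of Algorithm 1 is to show that the lower bounds are tight. It knows $N$, $B$, $T$, $\Omega$ and the normalization. It shares local gradients and evaluates $d$-dimensional integrals, so we claim neither privacy nor efficiency.

## 4 Theoretical analysis

### 4.1 Lower bounds

We use two agents and one constraint. Write $x=(u,v)$, with $\Omega_1=[-\frac12,\frac12]$ and $\Omega_2=\{v\in\mathbb R^{d_2}:\|v\|\le\frac12\}$. Any further agents can be given $\Omega_i=\{0\}$ and zero functions. The algorithm may know all parameters of the class.

**Lemma 4.1.** Let $0<\delta\le\frac18$ and $\epsilon=\delta^{1+\nu}/16$. There are convex differentiable functions $h_\theta:\mathbb R^{d_2}\to\mathbb R$, $\theta\in[-1,1]$, with the following properties.

1. $\|\nabla h_\theta\|\le\frac12$ and $\|\nabla h_\theta(v)-\nabla h_\theta(v')\|\le\|v-v'\|^\nu$.
2. The unique minimizer of $h_\theta$ is $0$, and $h_\theta(0)=\theta\epsilon$.
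3. For $\|v\|\ge\delta$, the value $h_\theta(v)$ is independent of $\theta$ and is at least $5\epsilon$.

*Proof.* Put $w=(3+\theta)\delta/4\in[\delta/2,\delta]$. Let $\chi(v)=\|v\|^2/(2w)+w/2$ for $\|v\|\le w$, and $\chi(v)=\|v\|$ otherwise. Define

$$h_\theta(v)=\tfrac12\delta^\nu\big(\chi(v)-\tfrac38\delta\big).$$

Properties 2 and 3 follow by substitution. The gradient $\nabla\chi(v)$ is the projection of $v/w$ onto the unit ball. Hence $\|\nabla\chi\|\le1$ and

$$\|\nabla\chi(v)-\nabla\chi(v')\|\le2\min\{1,\|v-v'\|/\delta\}\le2(\|v-v'\|/\delta)^\nu.$$

This gives property 1. ∎

The next proof combines Lemma 4.1 with two standard tools: a resisting oracle (Nemirovski and Yudin, 1983) and a division of time into blocks, as in Zhang et al. (2018).

**Theorem 4.1.** Let $P\in[1,T]$.

(i) Let $d_2=1$. For every deterministic first-order algorithm, some instance in $\mathcal C(\Lambda,\nu,\mu)$ has $P_T\le P$ and $Reg_T^D\ge\mathcal R/2000$.

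(ii) If $\nu=1$, the instance in (i) can be taken of the form (1.1).

(iii) Let $d_2\ge2\log_2T+6$. For every randomized first-order algorithm, some fixed instance in $\mathcal C(\Lambda,\nu,\mu)$ has $P_T\le P$ and $\mathbb E\,Reg_T^D\ge\mathcal R/2000$.

*Proof.* **Parameters.** Choose a block length $m\ge1$ and an amplitude $r$ by

$$
\begin{aligned}
\mu=0:&\quad m=\big\lfloor\min\{T/P,\ (\Lambda/256)^{1/(1+\nu)}\}\big\rfloor,& r&=\tfrac14,\\
\mu>0:&\quad m=\big\lfloor\min\{(T/P)^{2/3},\ (\Lambda/256)^{2/(2+3\nu)}\}\big\rfloor,& r&=\tfrac1{4\sqrt m}.
\end{aligned}
$$

Put $K=\lfloor P/(4r)\rfloor\ge1$, and apply Lemma 4.1 with $\delta=r/(2m)$. In both cases,

$$
Km\le T,\qquad \frac P8\le Kr\le\frac P4,\qquad \frac r\epsilon\le64\,m^{1+\nu}r^{-\nu}\le\Lambda,\qquad P\sqrt m\ge\frac{\mathcal R}{16\sqrt2}. \tag{4.1}
$$

**Instances.** Split the first $Km$ steps into consecutive blocks $I_1,\dots,I_K$ of length $m$. Take signs $\sigma_t\in\{\pm1\}$ and centers $c_t$ with $\|c_t\|\le2\delta$. Let $s_j\in\{\pm1\}$ be the sign of $\sum_{t\in I_j}\sigma_t$, with ties broken arbitrarily. For $t\in I_j$, put $\theta_t=-\sigma_ts_j$ and

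$$
f_t(u,v)=-\tfrac12\sigma_tu+\tfrac\mu2u^2+\tfrac\mu2\|v-c_t\|^2,\qquad
g_t(u,v)=\tfrac\epsilon r\sigma_tu+h_{\theta_t}(v-c_t). \tag{4.2}
$$

For $t>Km$, put $f_t(x)=\frac14\|x\|^2$ and $g_t\equiv-1$.

In (4.2) we have $|\partial_uf_t|\le\frac34$, $\|\nabla_vf_t\|\le\frac38$ and $\epsilon/r\le\frac1{32}$. Together with Lemma 4.1, this gives the required gradient and Hölder bounds.

The point $(rs_j,c_t)$ satisfies $g_t=0$. It is also a stationary point of $f_t+\lambda_tg_t$ for

$$\lambda_t=\tfrac r\epsilon\big(\tfrac12-\mu r\sigma_ts_j\big)\in(0,\Lambda].$$

Hence it is optimal, with multiplier $\lambda_t$. Every optimal point minimizes $f_t+\lambda_tg_t$ and satisfies $g_t=0$. These two conditions force $v=c_t$ and then $u=rs_j$, so the optimum is unique.

Thus the instance belongs to $\mathcal C(\Lambda,\nu,\mu)$. Including the final move to the origin,

$$P_T\le2rK+4\delta Km=4rK\le P.$$

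Dropping nonnegative terms from the regret gives

$$
Reg_T^D\ge-\frac12\sum_{t\le Km}\sigma_tu_t+\sum_{j=1}^K\Big(\frac r2\Big|\sum_{t\in I_j}\sigma_t\Big|-\frac\mu2mr^2\Big). \tag{4.3}
$$

Now let the signs be independent and uniform. For a sum $X$ of $m$ such signs, Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{m/3}$. Also $\frac\mu2mr^2\le r\sqrt m/16$. So the second sum in (4.3) has expectation at least

$$Kr\sqrt m/5\ge P\sqrt m/40. \tag{4.4}$$

Call the run of the algorithm on (4.2), with every $\theta_t$ replaced by $0$, the *reference run*. Suppose that $\|v_t-c_t\|>\delta$ at all its steps. Then Lemma 4.1 and induction on $t$ show that the true run has the same feedback and the same decisions.

**Proof of (i).** Build the centers during the reference run. Take $c_t=-\frac32\delta$ if $v_t\ge0$, and $c_t=\frac32\delta$ otherwise. The two runs then agree, and $u_t$ depends only on $\sigma_1,\dots,\sigma_{t-1}$. The first sum in (4.3) therefore has mean zero. By (4.4) and (4.1), some choice of signs gives the claim.

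**Proof of (ii).** Use the same rule for $c_t$, and put $\Delta_t=v_t-c_t$. In (4.2), replace $h_{\theta_t}(v-c_t)$ by

$$
\tilde h_t(v)=\tfrac14(v-c_t)^2+\zeta_t(v-v_t)^2,\qquad\zeta_t=\frac{\theta_t\epsilon}{\Delta_t^2-4\theta_t\epsilon},
$$

and replace agent 2's cost by $\frac52\mu\tilde h_t$. The value and derivative of $\tilde h_t$ at $v_t$ do not depend on $\theta_t$.

Since $|\Delta_t|\ge\frac32\delta$ and $\epsilon=\delta^2/16$, we have $|\zeta_t|\le\frac1{32}$, and so $\tilde h_t''\in[\frac7{16},\frac9{16}]$. The minimum of $\tilde h_t$ is $\zeta_t\Delta_t^2/(1+4\zeta_t)=\theta_t\epsilon$. It is attained at $c_t+4\theta_t\epsilon/\Delta_t\in[-2\delta,2\delta]$. In particular $|\tilde h_t'|\le\frac{27}{64}$ on $\Omega_2$, so the gradient and strong convexity conditions still hold. The argument for (i) now applies, with this minimizer as agent 2's optimal decision.

**Proof of (iii).** Draw the centers independently and uniformly from the ball of radius $2\delta$, independently of the signs and of the algorithm's randomness. Use the same randomness in both runs.

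In the reference run, $x_t$ is independent of $(\sigma_t,c_t)$. So the first sum in (4.3) has mean zero in that run, and $\Pr(\|v_t-c_t\|\le\delta)\le2^{-d_2}$. The runs differ with probability at most $T2^{-d_2}$. When they do, the first term of (4.3) changes by at most $T/2$. Therefore

$$\mathbb E\,Reg_T^D\ge\frac{P\sqrt m}{40}-\frac1{128}\ge\frac{P\sqrt m}{80}\ge\frac{\mathcal R}{2000}.$$

Some fixed choice of signs and centers attains this bound. ∎

**Remark 4.1.** The same exponents govern Slater's condition, with a Slater point that may depend on $t$. A margin $\varsigma$ gives multipliers with $\|\lambda_t\|_1\le2/\varsigma$. Conversely, in (4.2) we have $g_t(-\sigma_t/2,c_t)\le-\epsilon/(4r)\le-1/(4\Lambda)$.

The next theorem compares two instances that produce identical feedback but may have very different path lengths.

**Theorem 4.2.** Let $d_2=1$, $P\ge1$ and $H>0$. Put

$$m=\min\{T,(\Lambda/256)^{1/(1+\nu)}\},\qquad T'=\lfloor\min\{T,mP\}\rfloor.$$

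For every deterministic first-order algorithm, $\mathcal C(\Lambda,\nu,\mu)$ contains an instance of at least one of the following kinds:

(a) $P_T\le P$ and $Vio_T\ge H/4$;

(b) $P_T\le P+H$, all multipliers are at most $\frac14$, and $Reg_T^D\ge(T'-5H)/64$.

*Proof.* Apply Lemma 4.1 with $\delta=1/(8m)$. For $t\le T'$, choose $c_t=\pm\frac32\delta$ as in Theorem 4.1(i), and set

$$
f_t=\tfrac14\big(u-\tfrac12\big)^2+\tfrac14(v-c_t)^2,\qquad
g_t=\begin{cases}u,&u_t\ge\frac14,\\ \epsilon u+h_\theta(v-c_t),&u_t<\frac14.\end{cases}
$$

For $t>T'$, set $f_t=\frac14\|x\|^2$ and $g_t\equiv0$. The choices $\theta=0$ and $\theta=-1$ give the same feedback, and hence the same decisions. Let $k$ be the number of steps $t\le T'$ with $u_t\ge\frac14$. At these steps the optimum is $(0,c_t)$, with multiplier $\frac14$. The centers, including their final move to the origin, travel at most $4\delta T'\le P/2$.

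Suppose that $k\ge H$, and take $\theta=0$. At the other steps $t\le T'$, the optimum is again $(0,c_t)$, with multiplier $1/(4\epsilon)\le256m^{1+\nu}\le\Lambda$. Thus $P_T\le P$. At those steps $g_t(x_t)\ge5\epsilon-\epsilon/2>0$, so $Vio_T\ge k/4$. This is (a).

Suppose that $k<H$, and take $\theta=-1$. At the other steps $t\le T'$, the unconstrained minimizer $(\frac12,c_t)$ is feasible. The multiplier there is zero, and the regret of the step is at least $\frac1{64}$. Each of the $k$ remaining steps has regret at least $-\frac1{16}$. Hence $Reg_T^D\ge(T'-5k)/64$. Agent 1's optimum makes at most $2k+1$ moves of length $\frac12$, so $P_T\le P/2+k+\frac12\le P+H$. This is (b). ∎

### 4.2 Matching upper bounds

We return to general $N$, $d$ and $n$, under Assumptions 2.1 and 2.2.

**Lemma 4.2.** Let $x\in\Omega$, $0<\gamma\le1$ and $\|q\|\le\gamma/6$. Put $\phi(y)=\langle q,x-y\rangle-\gamma|\langle q,x-y\rangle|$. Then

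$$\Phi(U+\phi)\le\Phi(U)+\langle q,\Phi(U)x-M(U)\rangle.$$

*Proof.* Define $F(z)=e^{U^\sharp(z)-\langle z,x\rangle}$ and $\pi(z)=e^{\langle z,x\rangle}p(z)$. Then $F$ is convex, $\ln\pi$ is 3-Lipschitz, and $\Phi(U)=\int F\pi$. Whenever $|s-1|\le\gamma$, we have $\phi(y)\le s\langle q,x-y\rangle$. Hence

$$e^{(U+\phi)^\sharp(z)-\langle z,x\rangle}\le\min_{|s-1|\le\gamma}F(z-sq).$$

Every convex $\psi:\mathbb R\to\mathbb R$ satisfies

$$\min_{|s-1|\le\gamma}\psi(s)-\psi(0)=\int_0^{1-\gamma}[\psi']_+\,ds-\int_0^{1+\gamma}[\psi']_-\,ds.$$

Indeed, $\psi'\le0$ between $1-\gamma$ and the minimizing $s$, and $\psi'\ge0$ between that point and $1+\gamma$.

Apply this identity to $\psi(s)=F(z-sq)$. Its right derivative is $D(z-sq)$, where $D$ is the directional derivative of $F$ along $-q$. Almost everywhere, $D=F\,\langle q,x-\nabla U^\sharp\rangle$. Integrating against $\pi$ and translating $z$ gives

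$$
\Phi(U+\phi)-\Phi(U)\le\int\Big([D(z)]_+\int_0^{1-\gamma}\pi(z+sq)\,ds-[D(z)]_-\int_0^{1+\gamma}\pi(z+sq)\,ds\Big)dz.
$$

We have $e^{-\gamma s/2}\le\pi(z+sq)/\pi(z)\le e^{\gamma s/2}$ for $s\ge0$. So the first inner integral is at most $(1-\gamma)e^{\gamma/2}\pi(z)\le\pi(z)$. By Jensen's inequality, the second is at least $(1+\gamma)e^{-\gamma/2}\pi(z)\ge\pi(z)$. The right side is therefore at most $\int D\pi=\langle q,\Phi(U)x-M(U)\rangle$. ∎

**Lemma 4.3.** We have $\Phi(0)\le2^d$, $\ \Phi(U)\ge e^{\max U}$, and $\Phi(\mathcal LU)\le(1+1/T)\Phi(U)$.

*Proof.* By scaling, $\int e^{s\|z\|}p=(1-s/2)^{-d}$ for $s<2$. Taking $s=1$ gives the first bound. If $y^\circ$ maximizes $U$, then $U^\sharp(z)\ge\max U+\langle z,y^\circ\rangle$. Jensen's inequality and the symmetry of $p$ give the second.

For $\|z\|\le R$ we have $(\mathcal LU)^\sharp(z)\le U^\sharp(z)$. For all $z$ we have $(\mathcal LU)^\sharp(z)\le\max U+\|z\|$. Finally,

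$$\int_{\|z\|>R}e^{\|z\|}p\le e^{-R/2}\int e^{3\|z\|/2}p=4^de^{-R/2}=1/T.$$

Thus $\Phi(\mathcal LU)\le\Phi(U)+e^{\max U}/T$, and the third bound follows from the second. ∎

From now on, write $a_t=a_t(x_t^*)$ and $e_t=\|x_t-x_t^*\|$. Note that $|a_t|\le e_t\le2$.

**Lemma 4.4.** We have $b_t(x_t^*)\ge\rho_t$ and $\|[g_t(x_t)]_+\|\le\sqrt n\,\rho_t$. On $\mathcal C(\Lambda,\nu,\mu)$ with $\Lambda<\infty$, we also have

$$[a_t]_-\le\rho_t+\min\{e_t,\,2\Lambda\rho_t^{1+\nu}\}\le3\kappa\rho_t. \tag{4.5}$$

*Proof.* Since $x_t^*\in\hat\Omega_t$, the projection inequality $\langle x_t-y_t,x_t^*-y_t\rangle\le0$ gives the first claim. Since $y_t\in\hat\Omega_t$, each $[g_t(x_t)]_k$ is at most $\rho_t$, which gives the second.

The linearization of $[g_t]_k$ is nonpositive at $y_t$, so the Hölder condition gives $[g_t(y_t)]_k\le2\rho_t^{1+\nu}$. By convexity and the multiplier condition,

$$-a_t\le f_t(x_t^*)-f_t(x_t)\le f_t(y_t)-f_t(x_t)+\lambda_t^\top g_t(y_t)\le\rho_t+2\Lambda\rho_t^{1+\nu}.$$

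Together with $|a_t|\le e_t$, this proves the first inequality in (4.5). The second follows from $e_t\le2$ and $\min\{1,s\}\le s^{1/(1+\nu)}$. ∎

For a set $I$ of steps, put

$$A_I=\sum_{t\in I}a_t,\qquad S_I=\sum_{t\in I}|a_t|,\qquad V_I=\sum_{t\in I}\rho_t.$$

We omit $I$ when it is the whole horizon. Let $S^-=\sum_t[a_t]_-$ and $E=\sum_te_t^2$. Then

$$S=A+2S^-,\qquad Reg_T^D\le A-\tfrac\mu2E,\qquad Vio_T\le\sum_t\|[g_t(x_t)]_+\|\le\sqrt n\,V. \tag{4.6}$$

**Lemma 4.5.** Let $I$ be the set of steps in one phase of one copy, with penalty $\beta$. If $Q\ge R(1+P_T)$, then

$$A_I+\tfrac\beta2V_I\le11\sqrt{QS_I}+24\beta Q. \tag{4.7}$$

*Proof.* The function $\varphi_t^\eta$ is the average of two functions of the kind in Lemma 4.2. Their parameters are

$$(q,\gamma)=(2\eta\nabla f_t(x_t),\,12\eta)\qquad\text{and}\qquad(q,\gamma)=(2\eta\beta\xi_t,\,\tfrac12).$$

Both are admissible because $\eta\le1/(24\beta)$. By convexity of $\Phi$,

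$$\Phi(U^\eta+\varphi_t^\eta)\le\Phi(U^\eta)+\eta\big\langle\nabla f_t(x_t)+\beta\xi_t,\ \Phi(U^\eta)x_t-M(U^\eta)\big\rangle.$$

The last terms sum to zero over $\eta$, by the choice of $x_t$. By Lemma 4.3, $\sum_\eta\Phi(U^\eta)$ never exceeds $(1+1/T)^TJ2^d\le e^R$. Hence $\max U^\eta\le R$ throughout the phase.

On the other hand, unrolling the updates along $(x_t^*)_{t\in I}$ shows that, at the end of the phase,

$$\max U^\eta\ge\sum_{t\in I}\varphi_t^\eta(x_t^*)-RP_T.$$

Since $b_t(x_t^*)\ge\rho_t\ge0$, we conclude that

$$A_I+\tfrac\beta2V_I\le12\eta S_I+Q/\eta\qquad\text{for all }\eta\in\Xi.$$

Put $\eta^*=\sqrt{Q/(12S_I)}$, with $\eta^*=\infty$ if $S_I=0$. Then $\eta^*\ge(24T)^{-1/2}\ge\min\Xi$. If $\eta^*\le1/(24\beta)$, choose $\eta\in\Xi\cap[\eta^*/2,\eta^*]$. The right side is then at most $3\sqrt{12QS_I}\le11\sqrt{QS_I}$. Otherwise choose $\eta=1/(24\beta)$, and it is at most $\sqrt{12QS_I}+24\beta Q$. ∎

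**Theorem 4.3.** Suppose Assumption 2.1 holds, and let $P\in[1,T]$. Run Algorithm 1 with $\beta_0=1$ and $\bar V=144R(1+P)$. For all $\Lambda,\nu,\mu$ and every instance in $\mathcal C(\Lambda,\nu,\mu)$ with $P_T\le P$,

$$Reg_T^D\le C_\mu\Gamma\,\mathcal R,\qquad Vio_T\le\sum_{t=1}^T\|[g_t(x_t)]_+\|\le292\sqrt n\,\Gamma P.$$

Here $C_\mu$ depends only on $\mu$, and $\Gamma=O(NB(d+\log T)\log T)$.

*Proof.* Let $Q=R(1+P)$, and consider one copy. Every phase has $V_I\le144Q+2\le146Q$. A completed phase has $V_I\ge144Q$, so (4.7) gives

$$A_I\le11\sqrt{QS_I}-48\beta Q. \tag{4.8}$$

Since $A_I\ge-S_I\ge-2T$, this forces $48\beta\le11\sqrt{2T}+2T\le18T$. Thus the penalty never exceeds $T$, and there are at most $J$ phases.

If the last phase is not the first, its term $24\beta Q$ in (4.7) is cancelled by the negative term in (4.8) for the preceding phase. Put $Z=\tau JQ\le2\Gamma P$. Summing over phases and copies and applying the Cauchy–Schwarz inequality, we get

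$$A\le11\sqrt{ZS}+24Z,\qquad V\le146Z.$$

The violation bound now follows from (4.6).

If $A\ge0$, substitute $S=A+2S^-$ and use $11\sqrt{ZA}\le A/2+61Z$. This gives $A\le170Z+32\sqrt{ZS^-}$, which is also true when $A<0$. Therefore

$$Reg_T^D\le170Z+32\sqrt{ZS^-}-\tfrac\mu2E. \tag{4.9}$$

Below, $C$ denotes an absolute constant, and estimates involving $\Lambda$ are needed only when $\Lambda<\infty$.

**Convex costs.** We have $S^-\le2T$, and $S^-\le3\kappa V\le438\kappa Z$ by (4.5). Hence

$$Reg_T^D\le C\big(Z+\min\{\sqrt{TZ},\sqrt\kappa\,Z\}\big).$$

**Strongly convex costs.** First, $S^-\le\sum_te_t\le\sqrt{TE}$, so

$$\sqrt{ZS^-}\le\big(T^{1/3}Z^{2/3}\big)^{3/4}E^{1/4}. \tag{4.10}$$

Second, put $\vartheta=1/(1+2\nu)$. Bounding a minimum by a weighted geometric mean gives

$$\min\{e_t,2\Lambda\rho_t^{1+\nu}\}\le2\Lambda^\vartheta(e_t^2)^{\nu\vartheta}\rho_t^{(1+\nu)\vartheta}.$$

Since $\nu\vartheta+(1+\nu)\vartheta=1$, Hölder's inequality and (4.5) give

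$$S^-\le V+2\Lambda^\vartheta E^{\nu\vartheta}V^{(1+\nu)\vartheta}.$$

Put $\omega=\nu/(2+4\nu)$. Using $V\le146Z$, we obtain

$$\sqrt{ZS^-}\le CZ+C\big(\Lambda^{1/(2+3\nu)}Z\big)^{1-\omega}E^\omega. \tag{4.11}$$

By Young's inequality, $CX^{1-s}E^s\le C_\mu X+\frac\mu2E$ for all $X\ge0$ and $s\in[0,\frac14]$. Inserting (4.10) or (4.11) into (4.9) therefore yields

$$Reg_T^D\le C_\mu\big(Z+\min\{T^{1/3}Z^{2/3},\ \Lambda^{1/(2+3\nu)}Z\}\big).$$

In both cases the theorem follows from $Z\le2\Gamma P$, $\Gamma\ge1$ and $P\le\mathcal R$. ∎

**Remark 4.2.** If the constraints are affine, then $y_t$ is feasible, and the proof of Lemma 4.4 gives $[a_t]_-\le\rho_t$. Then (4.9) gives $Reg_T^D=O(\Gamma P)$ with no condition on the multipliers.

**Remark 4.3.** Violation of order $P$ is unavoidable. Take $f_t=\frac14\|x\|^2$. Let $g_t=\frac14-\sigma_tu$ with independent uniform signs for $t\le\lfloor P\rfloor$, and $g_t\equiv0$ afterwards. The multipliers are at most $\frac18$, we have $P_T\le P$, and $\mathbb E\,Vio_T\ge\lfloor P\rfloor/4$.

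It remains to treat an unknown path length. The converse statements below refer to deterministic first-order algorithms on the two scalar agents of Section 4.1.

**Theorem 4.4.** Suppose Assumption 2.1 holds, and run Algorithm 1 with $\bar V=\infty$.

(i) Let $\Lambda<\infty$ and $\beta_0=14\kappa$. On $\mathcal C(\Lambda,\nu,\mu)$,

$$Reg_T^D\le794\,\kappa\Gamma(1+P_T),\qquad Vio_T\le397\sqrt n\,\Gamma(1+P_T).$$

Conversely, suppose an algorithm satisfies $Reg_T^D\le C_R(1+P_T)$ and $Vio_T\le C_V(1+P_T)$ on this class, with $C_R,C_V\ge1$. Then $C_RC_V\ge2^{-19}\min\{T,\kappa\}$.

(ii) Let $\beta_0=T^{1/4}$. On $\mathcal C(\infty,0,0)$,

$$Reg_T^D=O\big(T^{3/4}+\Gamma T^{1/4}(1+P_T)\big),\qquad Vio_T=O\big(\sqrt n\,[T^{3/4}+\Gamma(1+P_T)]\big).$$

Conversely, suppose an algorithm satisfies $Reg_T^D\le C_R(T^{3/4}+T^{1/4}P_T)$ on this class, with $1\le C_R\le T^{1/4}/256$. Then $Vio_T\ge T^{3/4}/(1024C_R)$ on some instance with $P_T\le1$.

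*Proof.* Put $Z=\tau R(1+P_T)\le\Gamma(1+P_T)$. Each copy has a single phase, so summing (4.7) over the copies gives

$$A+\tfrac{\beta_0}2V\le11\sqrt{ZS}+24\beta_0Z. \tag{4.12}$$

(i) By (4.5) and (4.6), $A\ge S-6\kappa V$. Hence

$$S+\kappa V\le S/2+61Z+336\kappa Z.$$

This gives $Reg_T^D\le S\le794\kappa Z$ and $V\le397Z$.

For the converse, apply Theorem 4.2 with $P=1$ and $H=9C_V$. Case (a) is impossible, since $H/4>2C_V$. Case (b) gives

$$T'\le45C_V+64C_R(2+9C_V)\le749\,C_RC_V.$$

Since $T'\ge\min\{T,\kappa\}/512$, the claim follows.

(ii) The upper bounds follow from (4.12) and (4.6), using $|A|\le S\le2T$ and $2\sqrt{TZ}\le T^{3/4}+T^{1/4}Z$.

For the converse, apply Theorem 4.2 with $\Lambda=\infty$, $P=1$ and $H=T^{3/4}/(256C_R)$, so that $T'=T$. In case (b), the assumed regret bound is at most $2C_RT^{3/4}+T/256\le3T/256$. This is smaller than $(T-5H)/64$. Hence case (a) holds. ∎

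**Remark 4.4.** Some prior knowledge is necessary for these guarantees. Suppose a deterministic first-order algorithm has $Vio_T=\tilde O(1+P_T)$ with no restriction on the multipliers. Apply Theorem 4.2 with $\Lambda=\infty$, $P=1$ and a large enough polylogarithmic $H$. The algorithm then has regret $\Omega(T)$ on an instance with polylogarithmic path length and multipliers at most $\frac14$.

## 5 Conclusions

For deterministic first-order algorithms on a fixed network and in fixed dimension, we have determined up to logarithmic factors how the dynamic regret depends on the Lagrange multipliers. With a known path bound, the exponent is $1/2$ for constraints with bounded gradients and $1/4$ for smooth constraints. It falls to $1/5$ when the constraints are smooth and the costs are strongly convex. Without a multiplier bound, the optimal solutions are as hard to compete with as arbitrary comparators of the same path length. We have not determined the randomized rates in constant dimension, or the optimal dependence on the dimension and the network. It is also open whether an efficient method that exchanges only multipliers and constraint values can attain these rates.
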